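# Linear estimators are nearly optimal for Gaussian signals under energy-bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a Gaussian signal from linear measurements that an adversary, who knows the signal, alters by noise of bounded energy. Linear estimators are known to be nearly optimal when the target is a scalar. We settle the question for vector- and function-valued targets. A one-parameter relaxation yields a linear estimator, which is a Gaussian posterior mean under a least favorable noise covariance. If $\Sigma^\star$ is the corresponding posterior covariance, this estimator has risk at most $\operatorname{tr}\Sigma^\star$, while no estimator has risk below $\max\{c_0\operatorname{tr}\Sigma^\star,\ \operatorname{tr}\Sigma^\star-\|\Sigma^\star\|\}$. The constant $c_0\approx0.83$ is explicit and best possible. Nonlinear estimators therefore gain at most a factor $1.21$, and at most one eigenvalue of the posterior covariance. This proves the asymptotic optimality of an estimator conjectured by Krainovic, Soltanolkotabi and Heckel for linear inverse problems, even against nonlinear competitors. Analogous bounds, with weaker constants and rates, hold for causal filtering.

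## 1 Introduction

Gaussian process (GP) regression, Wiener filtering and Kalman filtering all rest on the fact that the best estimator of a Gaussian signal in Gaussian noise is linear. In safety-critical applications, however, part of the measurement error may be biased, correlated with the signal, or deliberately chosen. It is then natural to keep the Gaussian prior and to assume only an energy bound on this part of the noise. The best estimator is no longer linear, and the question is how much is lost by using a linear one.

In information-based complexity, this model is called the average-worst case setting. Plaskota [1996] shows that linear estimators are optimal up to a constant when the target is a single linear functional. The model has since reappeared in adversarially robust regression [Javanmard et al., 2020; Xing et al., 2021], state estimation [Zhang et al., 2023] and inverse problems [Krainovic et al., 2023]. These analyses optimize over linear estimators only. Even within that class, Krainovic et al. [2023] determine the high-dimensional optimum only for denoising, and leave general forward operators as a conjecture. To our knowledge, no dimension-free comparison with nonlinear estimators is available for general vector-valued targets.

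Our starting point is a result of Lahr et al. [2025] for deterministic signals. They relax the energy constraints with one free parameter, identify each relaxed problem with GP regression, and show that the best parameter gives the exact worst-case value at a query point. In this sense, energy-bounded noise acts like Gaussian noise with an optimally chosen covariance.

**Contribution** We carry this principle over to Gaussian signals and arbitrary linear targets, and determine how accurate it is. The relaxation exceeds the optimal risk over all estimators by at most a factor $1/c_0<1.21$, and this factor is attained. It also exceeds it by at most the largest eigenvalue of a posterior covariance (Theorem 1). Neither bound requires the prior, the measurements and the loss to be simultaneously diagonalizable. We deduce the conjecture of Krainovic et al. [2023], with excess risk of order $1/d$ in signal dimension $d$ (Proposition 2), and treat causal estimators (Theorem 2).

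**Notation** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We write $z_{1:j}$ for the first $j$ entries of $z$. A matrix $A$ is identified with the estimator $z\mapsto Az$.

## 2 Problem set-up

We estimate a target $u\in\mathbb R^n$ from measurements
$$z=y+w\in\mathbb R^N,$$
where $y$ is the uncorrupted data and $w$ is the adversarial noise.

**Assumption 1.** The pair $(u,y)$ is jointly Gaussian, with zero mean and a known, possibly singular, covariance.

For instance, $y$ may contain the values of a GP at training inputs $x_1,\dots,x_N$, together with any Gaussian sensor noise, and $u$ its values at $n$ test inputs.

**Assumption 2.** The noise satisfies $\|w\|\le\Gamma$ for a known $\Gamma>0$. It may depend arbitrarily on $(u,y)$ and on the estimator.

This covers the noise model of Lahr et al. [2025], in which $w$ samples a function of norm at most $\Gamma$ in the reproducing kernel Hilbert space of a positive-definite kernel with Gram matrix $K^w$. That condition reads $w^\top(K^w)^{-1}w\le\Gamma^2$. It becomes Assumption 2 after multiplying the data by the inverse lower-triangular Cholesky factor of $K^w$.

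The risk of a Borel estimator $\phi:\mathbb R^N\to\mathbb R^n$ and the optimal risk are
$$R(\phi)\doteq\mathbb E\sup_{\|w\|\le\Gamma}\|u-\phi(y+w)\|^2,\qquad R^\star\doteq\inf_\phi R(\phi).\tag{1}$$
The supremum is a universally measurable function of $(u,y)$, so the expectation is well defined.

## 3 Risk bounds for energy-bounded noise

Problem (1) is an optimization over all measurable maps. In Section 3.1, we bound it from above by a finite-dimensional convex problem. In Section 3.2, we show that no estimator can improve much on this bound.

### 3.1 Relaxed solution

For $A\in\mathbb R^{n\times N}$ and $\lambda\ge0$, define
$$J(A,\lambda)\doteq\mathbb E\sup_{w\in\mathbb R^N}\Big(\|u-A(y+w)\|^2-\lambda\|w\|^2\Big)\in[0,\infty].$$
This function is jointly convex. For $\lambda>\|A\|^2$, completing the square gives
$$J(A,\lambda)=\mathbb E\big[(u-Ay)^\top(I-AA^\top/\lambda)^{-1}(u-Ay)\big].\tag{2}$$
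Since $\lambda(\Gamma^2-\|w\|^2)\ge0$ for admissible noise, every value of the parameter gives a valid bound,
$$R(A)\le\lambda\Gamma^2+J(A,\lambda).\tag{3}$$
We optimize it in two stages:
$$\overline R^\lambda\doteq\lambda\Gamma^2+\inf_AJ(A,\lambda),\qquad \overline R\doteq\inf_{\lambda\ge0}\overline R^\lambda.\tag{4}$$
The solution is a Gaussian posterior mean.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Then Problem (4) has a minimizer $(A^\star,\lambda^\star)$. There is a zero-mean vector $w^\star$, jointly Gaussian with $(u,y)$ and satisfying $\mathbb E\|w^\star\|^2\le\Gamma^2$, such that for every minimizer, with $z^\star\doteq y+w^\star$ and $\varepsilon\doteq u-A^\star z^\star$:*

1. *$A^\star z^\star=\mathbb E[u\mid z^\star]$;*
2. *$\overline R=\operatorname{tr}\Sigma^\star$, where $\Sigma^\star\doteq\operatorname{Cov}(\varepsilon)$;*
3. *$\lambda^\star w^\star=-(A^\star)^\top\varepsilon$ and $\|A^\star\|^2\le\lambda^\star$.*

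*Sketch of proof:* Problem (4) is dual to a game in which the noise has bounded expected energy. Against a linear estimator, the payoff depends only on second moments, so the noise can be taken Gaussian. The three statements are the optimality conditions at a saddle point. Details are in Appendix A.

The Gaussian vector $w^\star$ is unbounded unless it vanishes, so it violates Assumption 2. Lemma 1 alone therefore gives no lower bound on $R^\star$.

### 3.2 Optimal risk

Let $p$ be the standard normal density, and define
$$P(x)\doteq\sum_{j\in\mathbb Z}p(x+4j),\qquad c_0\doteq\int_{-1}^1\frac{4P(x)P(x+2)}{P(x)+P(x+2)}\,dx.\tag{5}$$
We show in Appendix B.2 that $0.827<c_0<0.833$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then*
$$\max\big\{c_0\operatorname{tr}\Sigma^\star,\ \operatorname{tr}\Sigma^\star-\|\Sigma^\star\|\big\}\ \le\ R^\star\ \le\ R(A^\star)\ \le\ \operatorname{tr}\Sigma^\star.\tag{6}$$
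*The constant $c_0$ is best possible: $R^\star=c_0\operatorname{tr}\Sigma^\star$ for $u=y\sim\mathcal N(0,1)$ and $\Gamma=1$.*

*Sketch of proof:* Given $z^\star$, the remaining randomness in $(u,y)$ is a standard Gaussian vector $g$. The adversary can displace $g$ by any vector in an ellipsoid $\{\delta:\sum_i\beta_i\delta_i^2\le\sum_i\beta_i\}$. This ellipsoid contains the cube $[-1,1]^k$, and applying the optimal scalar attack in each coordinate gives the factor $c_0$.

For the additive bound, we generate $g$ by a random walk. At each step, we reveal the one component of the increment that would change the energy of the hidden part to first order, and we hide all the others. The hidden part then ends inside the ellipsoid, and only one dimension's worth of variance is revealed. Details are in Appendix B.

Since $\Sigma^\star\preceq\operatorname{Cov}(u)$, we obtain a comparison that does not refer to the relaxation.

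**Corollary 1.** *Let Assumptions 1 and 2 hold, where $u$ may take values in any separable Hilbert space. Then*
$$\inf_{A\text{ linear}}R(A)\le\min\big\{1.21\,R^\star,\ R^\star+\|\operatorname{Cov}(u)\|\big\}.$$

In particular, the corollary applies to the reconstruction of an entire GP sample path in an $L^2$ norm.

### 3.3 Special cases

In the following two cases, the estimator $A^\star$ has a closed form up to one scalar. The proofs are in Appendix C.

**Case 1 (scalar targets).** For a single query, the least favorable noise acts as a scalar inflation of the noise variance.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $n=1$. Then either $A^\star=0$, or*
$$\big(\operatorname{Cov}(y)+\sigma^2I\big)(A^\star)^\top=\operatorname{Cov}(y,u),\qquad \sigma^2=\frac{\overline R}{\lambda^\star}\Big(1-\frac{\|A^\star\|^2}{\lambda^\star}\Big)\ge0.$$

In the original coordinates, this is the GP posterior mean with noise covariance $\sigma^2K^w$, which is the family used by Lahr et al. [2025].

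For vector-valued targets, a scalar noise level does not suffice. Let $y\sim\mathcal N(0,I_{d+1})$, $u=Dy$ with $D=\operatorname{diag}(d^{1/4},1,\dots,1)$, and $\Gamma^2=\sqrt d$. Posterior means for noise covariance $\sigma^2I$ have the form $aD$ with $a\in[0,1]$. Their risk is at least $(1-a)^2d+a^2d\ge d/2$, whereas $\operatorname{diag}(0,1,\dots,1)$ has risk $2\sqrt d$.

**Case 2 (linear inverse problems).** Let $u=Vc$, where $V\in\mathbb R^{n\times d}$ has orthonormal columns and $c\sim\mathcal N(0,\tau I_d)$ with $\tau>0$. Let $y=Hu+e$, with an arbitrary forward operator $H$ and independent noise $e\sim\mathcal N(0,\nu I_N)$, $\nu\ge0$. Write the singular value decomposition as $HV=\sum_is_il_ir_i^\top$, padding $s_1,\dots,s_d$ with zeros, and set
$$t_i\doteq s_i^2+\frac\nu\tau,\qquad D_i\doteq\sqrt{(1+\lambda t_i)^2-4\lambda s_i^2},\qquad a_i\doteq\frac{2\lambda s_i}{1+\lambda t_i+D_i}.$$

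**Proposition 2.** *In this model, under Assumption 2,*
$$\overline R^\lambda=\lambda\Gamma^2+\frac\tau2\sum_{i=1}^d(1-\lambda t_i+D_i),\tag{7}$$
*and the infimum over $A$ is attained by $A_\lambda\doteq\sum_{i:\,s_i>0}a_iVr_il_i^\top$. If $\lambda^\star$ minimizes (7), then*
$$R(A_{\lambda^\star})\le R^\star+\tau.$$

Krainovic et al. [2023] consider this model with fixed signal energy $\sigma_c^2$, that is, $\tau=\sigma_c^2/d$. They conjecture that $A_{\lambda^\star}$ is the optimal linear estimator as $d\to\infty$. By Proposition 2, its excess risk over every estimator is at most $\sigma_c^2/d$, uniformly in $H$, $\nu$ and $\Gamma$.

### 3.4 Causal estimators

Fix $N_1\le\dots\le N_n\le N$. Call an estimator *causal* if its $i$-th component depends only on $z_{1:N_i}$. Let $R_c^\star$ and $\overline R_c$ be the values of (1) and (4) over causal estimators, and let $A_c^\star$ attain the latter. The noise may still depend on the whole trajectory.

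**Theorem 2.** *Let Assumptions 1 and 2 hold. Then $R_c^\star\le R(A_c^\star)\le\overline R_c\le11R_c^\star$. If $n\ge3$, then also*
$$\overline R_c\le R_c^\star+8\,\|\operatorname{Cov}(u)\|\sqrt n\,\log n.$$

*Sketch of proof:* We use the Gaussian noise of Lemma 1 for a smaller budget, and discard the event on which it is inadmissible. Statement 3 of the lemma bounds the probability of this event. Details are in Appendix D.

For the states of a stable linear system over $T$ steps, $\|\operatorname{Cov}(u)\|$ is bounded uniformly in $T$. Hence, for any sequence of budgets, the advantage of nonlinear over linear filters is $O(\log T/\sqrt T)$ per time step.

## 4 Related work and discussion

We first relate the results to earlier work on Problem (1), and then to deterministic and probabilistic variants of it.

### 4.1 Recovering existing results as particular cases

**Linear functionals** For $n=1$, Theorem 1 recovers the near-optimality of linear estimators due to Plaskota [1996]. He also studies the one-dimensional problem, and we claim no novelty for the instance solved in Appendix B.2. The ridge form in Proposition 1 is likewise known; see also Xing et al. [2021]. What is new is that the scalar constant $c_0$ governs every vector-valued problem, and that the additive gap does not grow with the dimension.

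**Robust denoising** For a linear estimator, the supremum in (1) equals a minimum over a multiplier that depends on $(u,y)$. Krainovic et al. [2023] obtain their conjecture by exchanging this minimum with the expectation, which gives (4), and they establish the resulting formula for denoising as $d\to\infty$. Theorem 1 bounds the effect of the exchange on the optimal value in every dimension.

### 4.2 Comparison with deterministic signal models

When both the signal and the noise are bounded in Hilbert norms, a regularized linear estimator is exactly minimax [Melkman and Micchelli, 1979; Foucart and Liao, 2024]. Lahr et al. [2025] obtain exact data-dependent bounds in that setting, and Verbii [2026] discusses the Bayesian reading of such worst-case bounds.

Under a Gaussian prior, exact optimality fails. For $u=y\sim\mathcal N(0,1)$ and $\Gamma=1$, the best linear risk is
$$\min_a\mathbb E\big(|1-a||y|+|a|\big)^2=\tfrac12\big(1+\sqrt{2/\pi}\big)>0.898,$$
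whereas $R^\star=c_0<0.833$. The factor in Corollary 1 therefore cannot be reduced below $1.07$, and its additive term has the correct order.

### 4.3 Comparison with probabilistic noise models

**Bounds on the expected energy** Linear estimators and Gaussian adversaries form saddle points in Wasserstein distributionally robust estimation [Shafieezadeh-Abadeh et al., 2018; Nguyen et al., 2023]; see Kargin et al. [2024] for filtering. Lemma 1 is a variant of these results. The adversary in those works is constrained only on average, so they give no lower bound for (1).

**Minimax estimation in Gaussian noise** In the mirror image of our setting, the signal lies in an ellipsoid and the noise is Gaussian. For diagonal models, linear estimators are then asymptotically minimax [Pinsker, 1980] and within a factor $1.25$ of minimax [Donoho et al., 1990]. The two lower bounds in (6) are counterparts of these theorems, and the inscribed cube follows the hyperrectangle argument of Donoho et al. [1990]. We need no diagonal structure because, after conditioning on $z^\star$, only one quadratic form has to be diagonalized.

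**Couplings** Bhagoji et al. [2019] and Pydi and Jog [2020] use couplings to bound adversarial risks from below. Random walks that avoid a few adaptively chosen directions are a standard tool in discrepancy theory [Lovett and Meka, 2015]. Martingales that move tangentially to level sets appear in stochastic control [Larsson and Ruf, 2021]. Appendix B.4 combines these ideas.

### 4.4 Limitations

The constant $c_0$ is sharp for the relaxation. However, the worst ratio between the best linear and the best nonlinear risk is only located between $1.07$ and $1.21$. We do not claim that the constants or the rate in Theorem 2 are sharp.

The upper bounds use only second moments, but the lower bounds need the Gaussian prior. For example, if $u=y=\pm2\Gamma$ with equal probability, a nonlinear estimator has zero risk and no linear one does. Finally, the covariance and the budget are assumed known, and point-wise noise bounds are not covered.

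## 5 Conclusions

For Gaussian signals, the optimal risk under energy-bounded noise is determined, up to the sharp factor $c_0$ and up to one eigenvalue, by the posterior covariance under a least favorable Gaussian noise. A linear estimator computed from a convex problem attains this accuracy. It remains open whether causal estimators obey the same bounds as in Theorem 1.

# Technical Appendix

Appendix A proves Lemma 1, and Appendix B proves Theorem 1 and Corollary 1. Appendix C treats the special cases, and Appendix D treats causal estimators.

## A Proof of Lemma 1

We prove the lemma for causal estimators; the unrestricted case is $N_i=N$ for all $i$. Thus $A$ ranges over matrices with $A_{ij}=0$ for $j>N_i$, and statement 1 reads $(A^\star z^\star)_i=\mathbb E[u_i\mid z^\star_{1:N_i}]$.

**A finite-dimensional game** Write $(u,y)=(U\xi,Y\xi)$ with $\xi$ standard Gaussian. Any square-integrable random vector $w$ has moments $L=\mathbb E[w\xi^\top]$ and $M=\mathbb E[ww^\top]$ with $M\succeq LL^\top$. Conversely, every such pair is realized by the Gaussian vector
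$$w=L\xi+(M-LL^\top)^{1/2}\xi',$$
where $\xi'$ is an independent standard Gaussian vector. In terms of these moments,
$$\mathbb E\|u-A(y+w)\|^2=F(A;L,M)\doteq\|U-AY\|_F^2-2\operatorname{tr}\big((U-AY)^\top AL\big)+\operatorname{tr}(AMA^\top).$$

The set $\mathcal W\doteq\{(L,M):M\succeq LL^\top,\ \operatorname{tr}M\le\Gamma^2\}$ is convex and compact. On it, $F$ is continuous, convex in $A$ and affine in $(L,M)$. The minimax theorem [Sion, 1958] gives
$$\inf_A\max_{\mathcal W}F=\max_{\mathcal W}\inf_AF.\tag{A.1}$$
Taking $L=0$ shows that $\max_{\mathcal W}F\ge\Gamma^2\|A\|^2$, so the infimum on the left is attained. Let $w^\star$ be the Gaussian realization of a maximizer on the right.

**Identification with the relaxed problem** Fix $A$. The constraint $\operatorname{tr}M\le\Gamma^2$ holds strictly at $(0,0)$, so Lagrange duality gives
$$\max_{\mathcal W}F=\min_{\lambda\ge0}\Big\{\lambda\Gamma^2+\sup_w\mathbb E\big[\|u-A(y+w)\|^2-\lambda\|w\|^2\big]\Big\},$$
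where $w$ ranges over square-integrable random vectors.

The inner supremum is at most $J(A,\lambda)$. For the converse, fix a dense sequence in $\mathbb R^N$ that starts at $0$. Let $w$ be the best of its first $j$ points for the given $(u,y)$, and apply monotone convergence as $j\to\infty$. Hence the inner supremum equals $J(A,\lambda)$.

It follows that (A.1) has value $\overline R$ and that (4) has a minimizer. For every minimizer, $(A^\star,w^\star)$ is a saddle point of (A.1).

**Optimality conditions** The matrix $A^\star$ minimizes $\mathbb E\|u-Az^\star\|^2$. Thus $\varepsilon_i$ is uncorrelated with $z^\star_{1:N_i}$, and hence independent of it. This proves statement 1. Statement 2 is the value of the game. Finally,
$$\overline R=\mathbb E\big[\|\varepsilon\|^2-\lambda^\star\|w^\star\|^2\big]+\lambda^\star\mathbb E\|w^\star\|^2\le J(A^\star,\lambda^\star)+\lambda^\star\Gamma^2=\overline R.$$
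So $w^\star$ almost surely maximizes $w\mapsto\|u-A^\star(y+w)\|^2-\lambda^\star\|w\|^2$. The first- and second-order conditions for this quadratic function are statement 3. ∎

## B Proof of Theorem 1

The upper bounds follow from (3) and Lemma 1. We reduce the lower bounds to a problem about a standard Gaussian vector (B.1), solve that problem in one dimension (B.2), and derive the multiplicative bound (B.3) and the additive bound (B.4).

### B.1 Reduction to a standard Gaussian vector

Write $\mathbb E[y\mid z^\star]=Gz^\star$ and $\omega\doteq y-Gz^\star$. The pair $(\varepsilon,\omega)$ is Gaussian and independent of $z^\star$. Since $y=z^\star-w^\star$, we have $\omega=-(w^\star-\mathbb E[w^\star\mid z^\star])$. Therefore $\mathbb E\|\omega\|^2\le\mathbb E\|w^\star\|^2\le\Gamma^2$.

Represent $(\varepsilon,\omega)$ in law as $(Bg,Cg)$ with $g\sim\mathcal N(0,I_k)$. After rotating $g$, we have
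$$BB^\top=\Sigma^\star,\qquad C^\top C=\operatorname{diag}(\beta_1,\dots,\beta_k),\qquad\sum_i\beta_i\le\Gamma^2.\tag{B.1}$$

**Lemma B.1.** *Let $(g,S)$ be any pair of random vectors in $\mathbb R^k$ with $g\sim\mathcal N(0,I_k)$ and $\|C(g-S)\|\le\Gamma$ almost surely. Then*
$$R^\star\ge\mathbb E\big\|B\big(g-\mathbb E[g\mid S]\big)\big\|^2.$$

*Proof.* Take $(g,S)$ independent of $z^\star$, and set $u=A^\star z^\star+Bg$ and $y=Gz^\star+Cg$. This pair has the law in Assumption 1. The noise $w=-C(g-S)$ is admissible, and $y+w=Gz^\star+CS$ is a function of $(z^\star,S)$. Hence, for every estimator $\phi$,
$$R(\phi)\ge\mathbb E\|u-\phi(y+w)\|^2\ge\mathbb E\big\|u-\mathbb E[u\mid z^\star,S]\big\|^2=\mathbb E\big\|B\big(g-\mathbb E[g\mid S]\big)\big\|^2.\qquad∎$$

### B.2 The scalar problem

**Lemma B.2.** *There are real random variables $g\sim\mathcal N(0,1)$ and $S$ with $|g-S|=1$ and $\mathbb E\operatorname{Var}(g\mid S)=c_0$. There is also an estimator $\psi$ with $\mathbb E\sup_{|w|\le1}(g-\psi(g+w))^2=c_0$.*

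*Proof.* We first estimate the functions in (5), and then construct $S$ and $\psi$.

**Estimates** Let $q\doteq e^{-\pi^2/8}=0.29121\ldots$ Poisson summation gives
$$a(x)\doteq P(x)+P(x+2)=\tfrac12+\sum_{j\ge2\text{ even}}q^{j^2}\cos\tfrac{\pi jx}2,$$
$$b(x)\doteq P(x)-P(x+2)=\sum_{j\ge1\text{ odd}}q^{j^2}\cos\tfrac{\pi jx}2.$$
Bounding these series term by term,
$$|a-\tfrac12|\le0.0072,\qquad|a'|\le0.023,\qquad|b|\le0.292,\qquad|b'|\le0.46.\tag{B.2}$$
In particular, $P=(a+b)/2$ takes values in $[0.1,0.4]$. Moreover,
$$c_0=1-\int_{-1}^1\frac{b^2}a\,dx,\qquad\int_{-1}^1b^2\,dx=\sum_{j\ge1\text{ odd}}q^{2j^2}\in(0.0848,\,0.0849),$$
which gives $0.827<c_0<0.833$.

**The attack** Put $r\doteq p/P$. This function is even, and $\sum_{j\in\mathbb Z}r(x+4j)=1$ for all $x$. Consequently, $\sum_{j\in\mathbb Z}(-1)^jr(x+2j)=0$. Define
$$m(s)\doteq\sum_{j\ge0}(-1)^jr(s+1+2j),\qquad\text{so that}\qquad m(x-1)+m(x+1)=r(x).\tag{B.3}$$
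The vanishing of the two-sided alternating sum shows that $m$ is even. For $x\ge1$,
$$\frac{r(x+2)}{r(x)}=e^{-2x-2}\frac{P(x)}{P(x+2)}\le4e^{-4}<1.$$
For $s\ge0$, the terms of the alternating series (B.3) thus decrease in size, so $m(s)\ge0$. By evenness, $m\ge0$ everywhere.

Give each of the two points $(g,S)=(s\pm1,s)$ the mass $m(s)P(s\pm1)\,ds$. By (B.3), the marginal density of $g$ is $Pr=p$. So this is a probability law with $g$ standard normal. Given $S=s$, the two values $s\pm1$ have probabilities proportional to $P(s\pm1)$. Hence
$$\mathbb E\operatorname{Var}(g\mid S)=\int_{\mathbb R}m(s)\,\frac{4P(s-1)P(s+1)}{P(s-1)+P(s+1)}\,ds.$$
The fraction has period $2$. Summing (B.3) over $x\in s+1+4\mathbb Z$ gives $\sum_jm(s+2j)=1$. The integral therefore equals that of the fraction over one period, which is $c_0$.

**The estimator** Let $\psi(s)\doteq s+b(s+1)/a(s+1)$. By (B.2),
$$|(b/a)'|\le\frac{0.46}{0.4928}+\frac{0.292\cdot0.023}{0.4928^2}<1,$$
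so $\psi$ is increasing. The worst noise is therefore $w=\pm1$, and direct substitution gives
$$\psi(x+1)-x=x-\psi(x-1)=\frac{2P(x+2)}{a(x)}.$$
This error has period $4$. The risk of $\psi$ is thus
$$\int_{-1}^3P(x)\frac{4P(x+2)^2}{a(x)^2}\,dx=\int_{-1}^1\frac{4P(x)P(x+2)}{a(x)}\,dx=c_0.\qquad∎$$

### B.3 The multiplicative bound and its sharpness

Let $(g_i,S_i)$, $i=1,\dots,k$, be independent copies of the pair in Lemma B.2. By (B.1),
$$\|C(g-S)\|^2=\sum_i\beta_i\le\Gamma^2.$$
The vector $g-\mathbb E[g\mid S]$ has independent centered entries of variance $c_0$. Lemma B.1 gives
$$R^\star\ge c_0\|B\|_F^2=c_0\operatorname{tr}\Sigma^\star.$$

Now let $u=y\sim\mathcal N(0,1)$ and $\Gamma=1$. Choosing $A=0$ and $w=-y$ on the two sides of (A.1) shows that $\operatorname{tr}\Sigma^\star=1$. The estimator $\psi$ has risk $c_0$, so equality holds.

### B.4 The additive bound

**A random walk** Fix $T\in\mathbb N$, and let $\xi_1,\dots,\xi_T$ be independent with law $\mathcal N(0,I_k/T)$. Start from $S_0=\Delta_0=0$. At step $t$, let $\Pi_t$ be the orthogonal projection onto the span of the single vector $C^\top C\Delta_{t-1}$, and set
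$$S_t\doteq S_{t-1}+\Pi_t\xi_t,\qquad\Delta_t\doteq\Delta_{t-1}+(I-\Pi_t)\xi_t.$$
This walk has three properties.

1. The matrices $\Pi_t\pm(I-\Pi_t)$ are orthogonal and depend only on $\xi_1,\dots,\xi_{t-1}$. Hence both $S_T+\Delta_T$ and $S_T-\Delta_T$ have law $\mathcal N(0,I_k)$.

2. The process $S_t$ is a martingale and $\operatorname{tr}\Pi_t\le1$. Hence $\mathbb E\|S_T\|^2\le1$.

3. By the choice of $\Pi_t$, the vectors $C\Delta_{t-1}$ and $C(I-\Pi_t)\xi_t$ are orthogonal. Hence
$$\|C\Delta_T\|^2=\sum_{t=1}^T\|C(I-\Pi_t)\xi_t\|^2.$$
Given the past, the $t$-th term is a nonnegative Gaussian quadratic form. Its mean $\mu_t$ satisfies $\mu_t\le\|C\|_F^2/T\le\Gamma^2/T$, and its variance is at most $2\mu_t^2$. The centered terms are martingale differences, so
$$\mathbb E\big(\|C\Delta_T\|^2-\Gamma^2\big)_+^2\le2\Gamma^4/T.$$

**Passing to the limit** By property 1, the laws of $(S_T,\Delta_T)$ are tight. Let $(S,\Delta)$ be a weak limit along a subsequence $T\to\infty$. Then $S\pm\Delta\sim\mathcal N(0,I_k)$. Expectations of nonnegative continuous functions are lower semicontinuous under weak convergence. Therefore $\mathbb E\|S\|^2\le1$, and $\|C\Delta\|\le\Gamma$ almost surely.

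**Conclusion** Let $\zeta$ be an independent uniform sign, and put $g\doteq S+\zeta\Delta$. Then $g\sim\mathcal N(0,I_k)$, $\|C(g-S)\|\le\Gamma$ and $\mathbb E[g\mid S]=S$. Lemma B.1 gives
$$R^\star\ge\mathbb E\|Bg\|^2-\mathbb E\|BS\|^2\ge\|B\|_F^2-\|B\|^2=\operatorname{tr}\Sigma^\star-\|\Sigma^\star\|.$$
This completes the proof of Theorem 1. ∎

### B.5 Proof of Corollary 1

In finite dimension, the claim follows from (6), $1/c_0<1.21$ and $\Sigma^\star\preceq\operatorname{Cov}(u)$.

In general, let $Q_j$ be finite-rank orthogonal projections increasing to the identity. Projecting any estimator shows that the optimal risk for the target $Q_ju$ is at most $R^\star$. Also, $\|\operatorname{Cov}(Q_ju)\|\le\|\operatorname{Cov}(u)\|$. If the linear estimator for $Q_ju$ is used to estimate $u$, its risk increases by exactly $\mathbb E\|u-Q_ju\|^2$, which tends to zero. ∎

## C Proofs for the special cases

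### C.1 Proof of Proposition 1

Write $a=(A^\star)^\top$ and $\lambda=\lambda^\star$. If $a\ne0$, then $\lambda\ge\|a\|^2>0$. Lemma 1 gives
$$y=z^\star+a\varepsilon/\lambda,\qquad u=a^\top z^\star+\varepsilon,$$
where $\varepsilon$ is independent of $z^\star$ and has variance $\overline R$. Therefore
$$\operatorname{Cov}(y,u)=\operatorname{Cov}(z^\star)a+\frac{\overline R}\lambda a,\qquad\operatorname{Cov}(y)\,a=\operatorname{Cov}(z^\star)a+\frac{\overline R\|a\|^2}{\lambda^2}a.$$
Subtracting the two identities proves the claim. ∎

### C.2 Proof of Proposition 2

For $\lambda=0$, only $A=0$ makes $J$ finite, and (7) holds. Let $\lambda>0$.

**Reduction to diagonal estimators** Apply orthogonal changes of coordinates to $u$ and $y$ so that $y_i=s_iu_i+e_i$ whenever $s_i>0$. These pairs $(u_i,y_i)$ and all remaining coordinates are then mutually independent. Flipping the sign of one pair, or of one remaining coordinate, preserves the law of $(u,y)$.

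The convex function $J(\cdot,\lambda)$ is invariant under the induced sign changes of $A$. Averaging over them does not increase $J$, and it removes all entries except the $A_{ii}$ with $s_i>0$. For such matrices, $J$ is a sum of scalar terms. Each index $i\le d$ with $s_i=0$ contributes $\tau$, in agreement with (7).

**The scalar terms** Let $s_i>0$ and $A_{ii}=a$. If $\nu=0$ and $\lambda s_i^2=1$, then $a=a_i=1/s_i$ gives the value $0$, which is minimal and agrees with (7).

Otherwise, the term is infinite for $a^2\ge\lambda$. For $a^2<\lambda$, by (2), it equals
$$\frac{\tau(1-2as_i+a^2t_i)}{1-a^2/\lambda}.$$
With $j_i\doteq\frac\tau2(1-\lambda t_i+D_i)$, comparing coefficients gives
$$\tau(1-2as_i+a^2t_i)-j_i\Big(1-\frac{a^2}\lambda\Big)=\Big(\tau t_i+\frac{j_i}\lambda\Big)(a-a_i)^2.$$
The prefactor on the right is positive, and $a_i^2<\lambda$ because $1+\lambda t_i>2\sqrt\lambda\,s_i$. So the minimum is $j_i$, attained at $a_i$. This proves (7).

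The pair $(A_{\lambda^\star},\lambda^\star)$ therefore minimizes (4). The last claim follows from Theorem 1 and $\|\Sigma^\star\|\le\|\operatorname{Cov}(u)\|=\tau$. ∎

## D Proof of Theorem 2

The inequalities $R_c^\star\le R(A_c^\star)\le\overline R_c$ follow from (3). Let $\kappa\doteq\|\operatorname{Cov}(u)\|$, which we may assume is positive. For $s\ge0$, define
$$v(s)\doteq\inf_{\lambda\ge0,\ A\text{ causal}}\big(\lambda s+J(A,\lambda)\big),$$
so that $v(\Gamma^2)=\overline R_c$.

The function $v$ is nondecreasing, concave and upper semicontinuous on $[0,\infty)$, and hence continuous. The choice $A=0$, $\lambda=0$ gives $v\le n\kappa$. Letting $\lambda\to\infty$ in (2) shows that $v(0)$ is the causal Bayes risk for $w=0$. Thus $v(0)\le R_c^\star$.

### D.1 Discarding inadmissible noise

For $s>0$, let $(A,\lambda,w,\varepsilon)$ be given by the causal version of Lemma 1 with $\Gamma^2$ replaced by $s$. Put $z=y+w$ and $\pi_s\doteq\Pr[\|w\|>\Gamma]$. With $g\sim\mathcal N(0,1)$, we claim that for every $c>0$,
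$$R_c^\star\ge v(s)\big(\mathbb E\min\{g^2,c\}-c\,\pi_s\big).\tag{D.1}$$

Let $\phi$ be causal, and write $X_i=u_i-\phi_i(z_{1:N_i})$ and $\sigma_i^2=\mathbb E\varepsilon_i^2$. Then
$$R(\phi)\ge\sum_i\mathbb E\big[X_i^2\,\mathbf 1_{\{\|w\|\le\Gamma\}}\big]\ge\sum_i\Big(\mathbb E\min\{X_i^2,c\sigma_i^2\}-c\sigma_i^2\pi_s\Big).$$
Given $z_{1:N_i}$, the variable $X_i$ is normal with variance $\sigma_i^2$. Its absolute value is stochastically smallest when its mean is zero. Hence $\mathbb E\min\{X_i^2,c\sigma_i^2\}\ge\sigma_i^2\,\mathbb E\min\{g^2,c\}$. Since $\sum_i\sigma_i^2=v(s)$, this proves (D.1).

### D.2 The multiplicative bound

Take $s=\Gamma^2/4$. Since $J\ge0$, we have $v(s)\ge\overline R_c/4$. The variable $\|w\|^2$ has mean at most $s$ and variance at most $2s^2$, so Cantelli's inequality gives $\pi_s\le2/11$. Also,
$$\mathbb E\min\{g^2,2\}=1-\frac2{e\sqrt\pi}+\operatorname{erfc}(1)>0.74.$$
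With $c=2$, (D.1) gives
$$R_c^\star\ge\tfrac14\big(0.74-\tfrac4{11}\big)\overline R_c\ge\overline R_c/11.$$

### D.3 The additive bound

Let $\eta\doteq4\kappa\sqrt{2n}\log n$. If $v(0)\ge\overline R_c-\eta$, the claim follows from $v(0)\le R_c^\star$. Otherwise, choose $s\in(0,\Gamma^2)$ with $v(s)=\overline R_c-\eta$.

Using the minimizer for budget $s$ as a candidate for budget $\Gamma^2$ gives $\overline R_c\le v(s)+\lambda(\Gamma^2-s)$. Thus $\lambda(\Gamma^2-s)\ge\eta$, and in particular $\lambda>0$. With $Q\doteq\lambda\|w\|^2$, we obtain
$$\pi_s\le\Pr[Q-\mathbb EQ>\eta].\tag{D.2}$$

Let $\Sigma=\operatorname{Cov}(\varepsilon)$. By statement 3 of Lemma 1, $Q=\|A^\top\varepsilon\|^2/\lambda$ and $\|A\|^2\le\lambda$. So $Q$ has the law of $\sum_j\gamma_jg_j^2$, with independent standard normal $g_j$ and weights $\gamma_j\ge0$ satisfying $\|\gamma\|\le\|\Sigma\|_F$.

For $i\le j$, the error $\varepsilon_j$ is independent of $(Az)_i$, and hence $\Sigma_{ij}=\mathbb E[u_i\varepsilon_j]$. By symmetry of $\Sigma$ and the Cauchy–Schwarz inequality,
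$$\|\Sigma\|_F^2\le2\sum_j\big\|\mathbb E[u\,\varepsilon_j]\big\|^2\le2\kappa\operatorname{tr}\Sigma\le2n\kappa^2.$$

Lemma 1 of Laurent and Massart [2000] states that, for $x>0$,
$$\Pr\Big[Q-\mathbb EQ>2\|\gamma\|\sqrt x+2x\max_j\gamma_j\Big]\le e^{-x}.$$
For $x=\log n\ge1$, the threshold is at most $4\|\gamma\|x\le\eta$. By (D.2), $\pi_s\le1/n$.

Finally, $\min\{g^2,c\}\ge g^2-g^4/(4c)$, so $\mathbb E\min\{g^2,c\}\ge1-3/(4c)$. Applying (D.1) with $c=\sqrt{3n}/2$, and using $v(s)\le n\kappa$, gives
$$R_c^\star\ge v(s)\big(1-\sqrt{3/n}\big)\ge\overline R_c-\eta-\kappa\sqrt{3n}\ge\overline R_c-8\kappa\sqrt n\log n.\qquad∎$$
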